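# The memory cost of budget refills in deterministic online matching

Claude

*Autonomous unpublished manuscript*

## Abstract

With large fixed budgets, the Balance algorithm is asymptotically optimal for online bipartite matching, although it looks only at the remaining budgets. We show that this fails in the model of Cherifa, Calauzènes and Perchet, where each of $n$ offline nodes starts with budget $b_0$ and gains one unit every $m$ steps over a horizon $T$. First, the competitive ratio of Balance tends to $1/2$ as $n$, $m$ and $T/(mb_0)$ grow. Their upper bound of $0.733$ can therefore be lowered all the way to the trivial guarantee.

Second, we determine how much must be remembered to reach the ratio $1-1/e-\varepsilon$ for small $\varepsilon$. Consider deterministic algorithms that read the clock and all current budgets for free, and never refuse a request they could serve. If $n$, $m/n$ and $T/(mb_0)$ exceed fixed powers of $1/\varepsilon$, then $\Omega(n\log^2(1/\varepsilon))$ further bits are necessary. If $b_0$ or $T/m^2$ exceeds a fixed power of $1/\varepsilon$, then $O(n\log^2(1/\varepsilon))$ bits suffice, however long the horizon. Against an oblivious adversary, a randomized algorithm needs only $O(n\log(1/\varepsilon))$ bits.

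## 1 Introduction

Online bipartite matching is the basic model for assigning arriving requests to limited resources. In a graph $G=(U,V,E)$, the nodes of $U$ are given at the outset. The nodes of $V$, called requests, appear one at a time, and each must be matched or lost on arrival. In advertising, $U$ holds the campaigns and $V$ the impressions.

**Matching with fixed budgets.** When each node of $U$ can be matched $b_0$ times, Balance sends a request to the neighbor with the most budget left. Its ratio $1-(1+1/b_0)^{-b_0}$ is optimal among deterministic algorithms [11]. It tends to $1-1/e$, the optimal randomized ratio [14, 15]. Balance keeps no record of the past beyond the budgets themselves.

**Matching with budget refills.** Cherifa, Calauzènes and Perchet [3] give every node one extra unit every $m$ steps. For $m=o(\sqrt T)$ and $mb_0=o(T)$, they construct a graph on which Balance obtains about $0.733$ of the optimum. They also show that no algorithm does better against that construction. They observe that Ranking still guarantees $1-1/e$, and they leave the gap open.

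**The role of memory.** A node may have a small budget because it was drained a moment ago, or because it was emptied earlier and has since been refilled. The offline optimum can exploit these two situations differently, yet the budget does not distinguish them. We ask how much of the history an algorithm must keep, and what Balance loses by keeping none.

**The contributions.** Our main result is a pair of matching bounds on memory. We precede it with an example.

- The ratio of Balance tends to $1/2$ as $n$, $m$ and $T/(mb_0)$ grow, even if requests have at most two neighbors (Theorem 1). This determines how far the $0.733$ bound of [3] on Balance can be improved.
- Suppose that $\varepsilon$ is small and that $n$, $m/n$ and $T/(mb_0)$ are polynomially large in $1/\varepsilon$. A deterministic algorithm that never refuses a request it could serve needs $\Omega(\log^2(1/\varepsilon))$ bits per node, on top of the budgets, to have ratio $1-1/e-\varepsilon$. If refusals are allowed, the same bound holds for memory and budgets together (Theorem 2).
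- If $b_0$ or $T/m^2$ is polynomially large in $1/\varepsilon$, a deterministic algorithm attains this ratio with $O(\log^2(1/\varepsilon))$ bits per node (Theorem 3). For fixed $\varepsilon$, this covers the regime $m=o(\sqrt T)$.

## 2 The limits of bounded memory

The closest earlier work treats refills chosen by an adversary. Feng, Niazadeh and Saberi [8] reach $1-1/e$ for large initial budgets by grouping refills into batches. They also prove upper bounds between $0.5$ and $0.552$ for three simpler balancing rules. Kang, Liu and Udwani [12] turn batching into a general reduction. As stated, both methods keep an inventory level for each batch, so their state grows with the number of refills. Theorem 2 below applies to arbitrary decision rules, and our examples use equal refills known in advance.

Memory restrictions have been studied for paging [16], for balls and bins [2], and for streaming matching [13], where the space serves to store edges. We know of no earlier memory lower bound for matching with refills.

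### 2.1 Model

We use the adversarial model of [3], with $U=\{1,\dots,n\}$, $V=\{1,\dots,T\}$ and $b_0\ge1$.

1. By step $t$, each node has received $C_t=b_0+\lfloor (t-1)/m\rfloor$ units, called *tokens*.
2. The *load* of a node is its number of matches so far. Its *budget* is $C_t$ minus its load. Only a node with positive budget can be matched.
3. No request is isolated.

Let $\mathcal G_{n,T,m}$ be the set of these instances, and put
$$\mathrm{CR}(\mathrm{ALG})=\min_{G\in\mathcal G_{n,T,m}}\frac{\mathrm{ALG}(G)}{\mathrm{OPT}(G)} .$$

A deterministic algorithm has *$s$ bits of memory* if it carries a word of $\{0,1\}^s$ from one step to the next. Its decision and its next word are arbitrary functions of the current word, the time, the neighborhood of the request and the entire budget vector. These functions may depend on $n,m,T,b_0$. We assume no symmetry between nodes and no limit on computation.

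An algorithm is *non-rejecting* if it matches every request that has a neighbor with positive budget. Balance is non-rejecting and has $s=0$.

### 2.2 Main results

#### 2.2.1 Balance loses half of the matching

**Theorem 1.** *Let $J=\min\{n-1,\lfloor m/2\rfloor,\lfloor T/(mb_0)\rfloor-1\}$ and suppose $J\ge1$. For any tie-breaking rule,*
$$\frac12\le \mathrm{CR}(\mathrm{Balance})\le\frac12+\frac8J .$$
*The upper bound holds on a graph whose requests have at most two neighbors.*

***Sketch of proof.*** Nodes are emptied one after another, so the old nodes have loads spread over the whole range. Pairing a new node with each old node in turn makes Balance drain the new one. The optimum serves these requests from the refills of the old nodes and keeps the new node full. Details are in Appendix A.1. □

#### 2.2.2 Near-optimal algorithms need memory

**Theorem 2.** *There are constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and*
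$$n\ge\varepsilon^{-6},\qquad m\ge n\varepsilon^{-2},\qquad T\ge mb_0\varepsilon^{-2}. \tag{1}$$
*Let ALG be deterministic, with $s$ bits of memory and $\mathrm{CR}(\mathrm{ALG})\ge1-1/e-\varepsilon$.*

*(a) If ALG is non-rejecting, then $s\ge c\,n\log^2(1/\varepsilon)$.*

*(b) In all cases, $s+n\log_2(b_0+T/m+1)\ge c\,n\log^2(1/\varepsilon)$.*

Under (1), no deterministic algorithm exceeds $1-1/e+O(\varepsilon)$ (Remark 1). The theorem is thus a statement about near-optimal algorithms.

***Sketch of proof.*** Every node undergoes $L=\Theta(\log(1/\varepsilon))$ bursts of demand, at geometrically decreasing scales. The date of each burst is random among $2^L$ choices. The bursts follow a martingale, which prevents any algorithm from beating $1-1/e$ by more than a small error.

A final phase then drains all nodes together, and its requests reveal nothing about the dates. During this phase, a near-optimal algorithm must keep most budgets close to curves that depend on the dates. Otherwise the adversary separates the overspent nodes from the rest and causes a loss. The budgets in the final phase therefore reveal a constant fraction of the $nL$ dates, which must have been stored. Appendix A.2 gives the proof. □

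The martingale is a variant of the extremal process for the $1/e$ prophet inequality of Hill and Kertz [10]. Hiding logarithmically many bits at each of logarithmically many scales is familiar from sliding-window lower bounds [4].

## 3 Algorithms with small memory

The primal–dual analysis of online matching [5] can be read as a market in which offline nodes post prices [6]. Each node then faces a version of one-way trading [7]. We handle it with a concave potential on a summary of the past, in the spirit of Burkholder's method and its use for sufficient statistics [9]. We also use the batching idea of [8, 12]. The new ingredient is a potential that pays for forgetting.

### 3.1 Model

At each step, every node posts a price in $[0,1]$, and a node without budget must post $1$. The request goes to a cheapest neighbor with positive budget, if there is one. Let $\pi_t$ be the lowest price among the neighbors of $t$. Let $\mathrm{Rev}_u$ be the sum of the prices at which $u$ is matched. A matched request pays $\pi_t$, and an unmatched one has $\pi_t=1$. Hence
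$$\mathrm{ALG}=\sum_t(1-\pi_t)+\sum_u\mathrm{Rev}_u . \tag{2}$$

### 3.2 Main results

**Theorem 3.** *There is a constant $C$ with the following property. Let $0<\varepsilon<1/2$, and suppose that $b_0\ge C\varepsilon^{-3}$ or $T\ge Cm^2\varepsilon^{-4}$. Then some deterministic non-rejecting algorithm with at most $Cn\log^2(1/\varepsilon)$ bits of memory has ratio at least $1-1/e-\varepsilon$.*

***Sketch of proof.*** By (2), it is enough that a node earns, for each token, the highest price posted since that token arrived, minus $1/e$. We round these maxima to a coarse grid, except for a short list of exact *marks*. A mark acquires a successor only after a quota of new tokens has arrived. The quota grows geometrically along the list, so there are $O(\log(1/\varepsilon))$ marks.

Rounding has a cost, which the node covers by selling slightly ahead of schedule while its price rises. When refills bring the price down, these early sales show a profit. The profit pays for the rounding and finances the next mark. See Appendix B.1. □

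**Corollary 1.** *When the parameters satisfy the hypotheses of both Theorem 2 and Theorem 3, the least memory of a deterministic non-rejecting algorithm with ratio at least $1-1/e-\varepsilon$ is $\Theta(n\log^2(1/\varepsilon))$.*

Determinism cannot be dropped from Theorem 2. The next statement is a routine adaptation of the analysis of Ranking with one rank per node [1, 5]. We prove it in Appendix B.2 for comparison.

**Proposition 1.** *For all parameters and $0<\varepsilon<1/2$, a randomized non-rejecting algorithm storing $O(n\log(1/\varepsilon))$ bits satisfies $\mathbb E[\mathrm{ALG}(G)]\ge(1-1/e-\varepsilon)\,\mathrm{OPT}(G)$ on every fixed graph $G$.*

## 4 Conclusion

Even equal and predictable refills make the current budgets insufficient for near-optimal deterministic matching. In the regimes above, Balance falls to $1/2$. Coming within $\varepsilon$ of $1-1/e$ costs a non-rejecting deterministic algorithm $\Theta(\log^2(1/\varepsilon))$ extra bits per node. Our constants are large and have not been optimized.

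Two questions remain. The lower bound assumes that $m$ is much larger than $n$, and we do not know the memory requirement when they are comparable. We also do not know whether, over very long horizons, an algorithm can save memory by refusing requests in order to encode information in its budgets.

## References

1. S. Albers and S. Schubert. Optimal algorithms for online b-matching with variable vertex capacities. APPROX/RANDOM, 2021.
2. N. Alon, O. Gurel-Gurevich and E. Lubetzky. Choice-memory tradeoff in allocations. arXiv:0901.4056.
3. M. Cherifa, C. Calauzènes and V. Perchet. Dynamic online matching with budget refills. arXiv:2405.09920.
4. M. Datar, A. Gionis, P. Indyk and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM J. Comput.*, 2002.
5. N. Devanur, K. Jain and R. Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. SODA, 2013.
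6. A. Eden, M. Feldman, A. Fiat and K. Segal. An economics-based analysis of RANKING for online bipartite matching. SOSA, 2021.
7. R. El-Yaniv, A. Fiat, R. Karp and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.
8. Y. Feng, R. Niazadeh and A. Saberi. Robustness of online inventory balancing to inventory shocks. arXiv:2511.16044.
9. D. Foster, A. Rakhlin and K. Sridharan. Online learning: sufficient statistics and the Burkholder method. COLT, 2018.
10. T. Hill and R. Kertz. Stop rule inequalities for uniformly bounded sequences of random variables. *Trans. Amer. Math. Soc.*, 1983.
11. B. Kalyanasundaram and K. Pruhs. An optimal deterministic algorithm for online b-matching. *Theoret. Comput. Sci.*, 2000.
12. S. Kang, Z. Liu and R. Udwani. A black-box approach for exogenous replenishment in online resource allocation. arXiv:2507.14812.
13. M. Kapralov. Space lower bounds for approximating maximum matching in the edge arrival model. arXiv:2103.11669.
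14. R. Karp, U. Vazirani and V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC, 1990.
15. A. Mehta, A. Saberi, U. Vazirani and V. Vazirani. AdWords and generalized online matching. *J. ACM*, 2007.
16. P. Raghavan and M. Snir. Memory versus randomization in on-line algorithms. *IBM J. Res. Dev.*, 1994.

## Appendix A: Lower bounds

In both constructions, node $n$ is a *filler* and the other nodes are *ordinary*. Any request not otherwise described is adjacent to the filler alone. The filler is matched at most $b_0+T/m$ times.

### A.1 Proof of Theorem 1

Join each request to all the tokens its neighbors have received by its arrival. A non-rejecting algorithm builds a maximal matching in this graph, so its ratio is at least $1/2$.

For the upper bound, let $B=\lfloor T/((J+1)m)\rfloor\ge b_0$. For $j=1,\dots,J$, round $j$ starts at step $jBm+1$ and consists of:

1. for $i=1,\dots,j-1$ in order, $B$ requests adjacent to $\{i,j\}$;
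2. then $jB$ requests adjacent to $j$ alone.

The round has at most $Bm$ requests, so it ends by step $(j+1)Bm$.

After round $i$, node $i$ has load at least $iB$, because it either served all its private requests or ran out of budget. When a request adjacent to $\{i,j\}$ arrives, node $j$ has load less than $iB$. Balance therefore never gives that request to $i$. Node $i$ is thus matched only in round $i$, at most $b_0+(i+1)B\le(i+2)B$ times. The filler contributes at most $(2J+3)B$. In total, Balance obtains at most $B(J^2/2+8J)$.

Offline, give the requests adjacent to $\{i,j\}$ to $i$, and give the private requests of round $j$ to $j$. After round $j$, each of the nodes $1,\dots,j$ has load $jB$. That many tokens were available when the round began. Hence $\mathrm{OPT}\ge J^2B$. ∎

### A.2 Proof of Theorem 2

There are three steps:

1. Build a random graph that hides $L$ dates per node.
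2. Show that the budgets of a near-optimal algorithm follow prescribed curves.
3. Recover the dates from the state of the algorithm.

Increasing $\varepsilon$ weakens the hypotheses, so we may assume $\varepsilon=2^{-14L}$ for a large integer $L$. Put
$$N=1/\varepsilon,\quad R=2^L,\quad D=LR+1,\quad B=\Big\lfloor\frac{T}{(D+1)m}\Big\rfloor,$$
$$k_0=\lfloor N/e\rfloor,\quad H_j=32^{-j}N,\quad \theta=\sqrt\varepsilon,\quad \eta=\varepsilon nDB .$$
By (1), we have $B\ge b_0/\varepsilon$, $m\ge nD/\varepsilon$ and $\sqrt n\ge DN/\varepsilon$. All implied constants are absolute.

#### A.2.1 The random graph

**Levels.** Each ordinary node has a *level* in $\{0,\dots,N\}$, initially $k_0$. A node at level $0$ is *dead* and stays there.

A *climb with threshold $H$* starts at $k_0$. At level $k<N$, put $f=0$ if $k<k_0+H$, and $f=k_0$ otherwise. The node moves to $k+1$ with probability $(k-f)/(k+1-f)$. Otherwise it falls to $f$ and the climb ends. From level $N$ it falls to $0$. Every move except this last one preserves the expected level. The highest level reached is the *peak* of the climb.

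Draw independent uniform *dates* $\tau_{u,j}\in\{1,\dots,R\}$ for all ordinary $u$ and all $j\le L$. If still alive, node $u$ climbs with threshold $H_j$ in round $(j-1)R+\tau_{u,j}$, and with threshold $\infty$ in round $D$. Different nodes behave independently.

**Requests.** Round $i\in\{1,\dots,D\}$ starts at step $iBm+1$ and runs through the stages $(i,k)$ for $k=k_0,\dots,N$. In stage $(i,k)$, a group of requests arrives. They are adjacent to the filler and to the nodes that are climbing and have reached level $k$. These nodes then make their moves. Each request $r$ in the group has *price* $p_r=k/N$.

To fix the group sizes, call refills $(i-1)B+1,\dots,iB$ of a node its $i$-th *batch*. The batch is *live* if the node is alive when round $i$ starts. Assign a live batch to stage $(i',k)$, where $k$ is the highest peak of the node in rounds $i,\dots,D$, and $i'$ is the last of these rounds with that peak.

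Let $Y_{i,k}$ be the number of tokens assigned to stage $(i,k)$. The group of that stage has the deterministic size $\lfloor\mathbb EY_{i,k}\rfloor$. Write $W=\sum_{i,k}\mathbb EY_{i,k}\le nDB$.

**Erasing the low-order digits.** This part is used only for (a). Let $q=\lceil\varepsilon B\rceil$. Halfway between the starts of rounds $D-1$ and $D$, give each ordinary node fewer than $q$ private requests, so as to make its load a multiple of $q$. All of them are matched, since the node has received more than $q$ refills since round $D-1$ ended.

More than $b_0+T/m$ filler requests follow before round $D$. The filler therefore runs dry, and it starts round $D$ with budget $0$ or $1$. The number of possible budget vectors at that moment is at most
$$2(3D/\varepsilon)^n=2^{O(nL)}. \tag{3}$$

**Three identities.** By optional stopping, a node that is alive at the start of a round later reaches level $k\in[k_0,N]$ with probability $k_0/k$. Thus $\sum_i\mathbb EY_{i,k}$ equals $Wk_0/(k(k+1))$ for $k<N$, and $Wk_0/N$ for $k=N$. Also $\sum_{k=k_0}^{N-1}1/(k+1)=1+O(\varepsilon)$. Summing over the requests in the groups gives
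$$\sum_{r:\,p_r<1}p_r=\frac We+O(\eta),\qquad \sum_r(1-p_r)=\Big(1-\frac2e\Big)W+O(\eta),\qquad \#\{r:1-\theta<p_r<1\}\le\theta W. \tag{4}$$

#### A.2.2 The budgets are forced

Fix an integer $\kappa\in[k_0,N/2]$. Let $\mathcal A_\kappa$ be the set of nodes that reach level $\kappa$ in round $D$. Let $b_u(\kappa)$ be the budget of $u$ at the start of stage $(D,\kappa)$, which we call the *checkpoint*.

Let $a_u(k)$ count the indices $i\le D$ such that all peaks of $u$ in rounds $i,\dots,D-1$ are at most $k$. Define
$$b_u^*(\kappa)=B\sum_{k=\kappa}^{N-1}\frac{a_u(k)}{k+1}.$$

**Lemma 1.** *If ALG is deterministic and $\mathrm{CR}(\mathrm{ALG})\ge1-1/e-\varepsilon$, then*
$$\mathbb E\sum_{u\in\mathcal A_\kappa}|b_u(\kappa)-b_u^*(\kappa)|=O(\theta nDB).$$

*Proof.* We drop $\kappa$ from the notation and put $p=\kappa/N\in[1/3,1/2]$. Let $\mathcal F$ be generated by all the dates and all the moves before the checkpoint. The set $X=\{u\in\mathcal A:b_u<b_u^*\}$ is $\mathcal F$-measurable.

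*A modified ending.* The claim concerns only what happens before the checkpoint, so we may change the graph after it. Keep the level processes and the assignment of batches. In each remaining stage, issue two groups, one for each $X'\in\{X,\mathcal A\setminus X\}$.

The group for $X'$ is adjacent to the filler and to the nodes of $X'$ that are still climbing. Its size is the conditional expectation, given $\mathcal F$, of the number of tokens of $X'$ assigned to that stage, rounded down.

The relations (4) remain true in expectation. A node of $\mathcal A$ has final peak $k\in[\kappa,N)$ with conditional probability $\kappa/(k(k+1))$. In that case, exactly $a_u(k)$ of its batches are assigned to $(D,k)$. Hence
$$\sum_{r\text{ in a group for }X',\ p_r<1}p_r=p\sum_{u\in X'}b_u^*+O(N). \tag{5}$$
Each round lasts at most $2nDB\le2\varepsilon Bm$ steps.

*The optimum.* The tokens assigned to a group can serve its requests, and different groups have disjoint sets of tokens. The number assigned to a group is a sum of at most $n$ independent variables in $[0,DB]$. For the new groups, this holds conditionally on $\mathcal F$. Its standard deviation is therefore at most $\sqrt nDB$. There are at most $2DN$ groups, so
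$$\mathbb E\,\mathrm{OPT}\ge W-2DN(\sqrt nDB+1)=W-O(\eta). \tag{6}$$

*The algorithm.* Call a group request *served* if it is matched to an ordinary node. All other matches number $O(\eta)$. Let $\Lambda$ be the expected sum of $1-p_r$ over the unserved group requests before the checkpoint.

Give an ordinary node at level $k$ the *value* $k/N$, with one exception: from the checkpoint on, a node of $X$ has value $\min\{1,(1+\theta)k/N\}$. Correspondingly, put $\tilde p_r=\min\{1,(1+\theta)p_r\}$ for requests in the groups for $X$, and $\tilde p_r=p_r$ for the other group requests.

Let $\Phi\ge0$ be the sum of value times budget over the ordinary nodes. It evolves as follows.

- Initially $\Phi\le nb_0=O(\eta)$.
- Refills during the rounds add $O(\eta)$ in total.
- Any other refill adds at most $1/e$ if its batch is live, and nothing otherwise.
- A move does not increase $\Phi$ in conditional expectation, since value is concave and nondecreasing in the level.
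- Serving $r$ lowers $\Phi$ by $\tilde p_r$, and the erasing requests can only lower it.
- At the checkpoint, $\Phi$ jumps by $\theta p\sum_X b_u$.

Consequently,
$$\mathbb E\sum_{r\text{ served}}\tilde p_r\le\frac We+\theta p\,\mathbb E\sum_Xb_u+O(\eta).$$
In the groups for $X$, we have $\tilde p_r-p_r=\theta p_r$ whenever $p_r\le1-\theta$. By (4), (5) and $\theta^2W\le\eta$,
$$\mathbb E\sum_{r\text{ served}}(1-\tilde p_r)\le\Big(1-\frac2e\Big)W-\Lambda-\theta p\,\mathbb E\sum_Xb_u^*+O(\eta).$$
Adding the two bounds gives
$$\mathbb E\,\mathrm{ALG}\le\Big(1-\frac1e\Big)W-\Lambda-\theta p\,\mathbb E\sum_{\mathcal A}(b_u^*-b_u)_++O(\eta). \tag{7}$$

Since ALG is deterministic, its guarantee applies to every realization of the modified graph. Comparing (6) with (7) yields
$$\Lambda=O(\eta),\qquad \mathbb E\sum_{\mathcal A}(b_u^*-b_u)_+=O(\eta/\theta). \tag{8}$$

*The other direction.* Call a group request *early* if it precedes the checkpoint. Just before the jump, $\Phi=p\sum_{\mathcal A}b_u$. The same accounting gives
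$$p\,\mathbb E\sum_{\mathcal A}b_u\le\frac We-\mathbb E\sum_{r\text{ early, served}}p_r+O(\eta).$$
By (4) and (5),
$$p\,\mathbb E\sum_{\mathcal A}b_u^*=\frac We-\sum_{r\text{ early},\ p_r<1}p_r+O(\eta).$$
Up to $O(\eta)$, the first quantity exceeds the second by at most the expected number of unserved early requests with price below $1$. That number is at most $\Lambda/\theta+\theta W=O(\eta/\theta)$. The lemma now follows from (8) and the identity $|x|=x+2(-x)_+$. ∎

#### A.2.3 Recovering the dates

Put $\kappa_j=k_0+H_j/2$ and $\kappa_j'=k_0+H_j$. Call a pair $(u,j)$ *visible* if $u$ reaches level $\kappa_1'$ in round $D$ and its climbs numbered $j+1,\dots,L$ all peak below $\kappa_j$.

Optional stopping gives three estimates.

- Climb $j'$ kills the node with probability at most $H_{j'}/k_0+H_{j'}/(N-k_0)\le5\cdot32^{-j'}$.
- The last climb misses $\kappa'_1$ with probability at most $3/32$.
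- A climb $j'>j$ reaches $\kappa_j$ with probability at most $2H_{j'}/H_j$.

Each pair is therefore visible with probability at least $1-\frac5{31}-\frac3{32}-\frac2{31}>\frac23$.

If $(u,j)$ is visible, then $u$ survived climb $j$, so the peak of that climb was at least $\kappa_j'$. Hence $a_u(k)=D-(j-1)R-\tau_{u,j}$ for $\kappa_j\le k<\kappa_j'$, and
$$b_u^*(\kappa_j)-b_u^*(\kappa_j')=B\sigma_j\big(D-(j-1)R-\tau_{u,j}\big),\qquad \sigma_j=\sum_{k=\kappa_j}^{\kappa_j'-1}\frac1{k+1}\ge\frac{32^{-L}}2 .$$

Guess $\tau_{u,j}$ by substituting $b_u$ for $b_u^*$ in this equation and rounding. For a visible pair, the guess is right if both budgets are within less than $B32^{-L}/8$ of their targets. By Lemma 1 and Markov's inequality, the expected number of visible pairs for which this fails is
$$O(L\theta nD\,32^L)=nL\cdot O(L2^{-L}).$$
For large $L$, at least half of the $(n-1)L$ guesses are thus right in expectation. With probability at least $1/3$, at least a quarter of them are right.

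Let $Z$ be the vector of peaks in round $D$, with entry $0$ for a node that is already dead. The outcomes of a node's climbs do not depend on their dates, so $Z$ is independent of $\tau$. In the original graph, $Z$ determines all the requests of round $D$. The guesses are therefore a function of $Z$ and of the *configuration*, meaning the memory word and the budget vector at the start of round $D$.

A fixed vector of guesses agrees with $\tau$ in at least a quarter of its coordinates with probability at most $2^{(n-1)L}R^{-(n-1)L/4}$. Condition on $Z$ and take a union bound over the configurations. If there are $\mathcal N$ of them, then
$$\log_2\mathcal N\ge(n-1)\big(L^2/4-L\big)-2 .$$
In case (a), the bound (3) gives $\log_2\mathcal N\le s+O(nL)$. In case (b), we have $\mathcal N\le2^s(b_0+T/m+1)^n$. Both claims follow. ∎

**Remark 1.** Inequalities (6) and (7) do not use the assumption on the ratio. A node survives until round $D$ with probability at least $26/31$, so $\eta=O(\varepsilon W)$. Under (1), every deterministic algorithm therefore has ratio at most $1-1/e+O(\varepsilon)$.

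## Appendix B: Algorithms

### B.1 Proof of Theorem 3

We obtain the ratio $1-1/e-2\varepsilon$, which suffices after rescaling $\varepsilon$. There are four steps:

1. Define a short summary of past prices.
2. Attach a concave potential to it.
3. Derive the posted prices from the potential.
4. Compare the revenue with the optimum.

Notation is local to this appendix. Put
$$\mu=1/e,\quad \bar h=1-\mu,\quad k=\lceil30/\varepsilon\rceil,\quad M=k^3,\quad \Delta=\bar h/M,\quad \gamma=2^{-21}.$$
A *height* is a multiple of $\Delta$ in $[0,\bar h]$. Height $h$ represents the price $\mu+h$.

Call the numbers $a2^r\Delta$ *coarse*, where $0\le a<2^{22}$ and $r\ge0$ are integers. There are $O(\log M)$ coarse heights. The least coarse number $h^+\ge h$ satisfies $h^+\le(1+\gamma)h$.

#### B.1.1 The summary

A *summary* consists of:

- a multiset of at most $M$ *grains*, with heights $z_i$;
- heights $\bar h=h_0>h_1>\dots>h_d\ge0$ with $d\ge1$, called *marks*;
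- a counter $x$.

Initially there are no grains, $d=1$, $h_1=0$ and $x=0$. Put $c_j=(9/8)^j$, and let $A_j=\lceil10^5c_jh_j^8\rceil$ be the *quota* of mark $j$. The operations below keep $x=0$ when $h_d=0$, and $0\le x<A_d$ otherwise.

**Insertion.** Add a grain at height $0$. If $h_d>0$, increase $x$ by one. If this makes $x=A_d$, append a new mark $0$ and reset $x$ to $0$.

**Step at $h$.** The summary is *ready at $h$* if all grains and marks have height at least $h$. Let $0<h<\bar h$, and suppose the summary is ready at $h-\Delta$ but not at $h$. A step applies the first of the following rules whose condition holds.

- **(S1)** If $h_d<h$ and $x>0$, decrease $x$ by one.
- **(S2)** If some grain is below $h$, move one such grain. Its new height is $h$ if $h_d<h$, and $\min\{h^+,h_d\}$ otherwise.
- **(S3)** If $h<h_{d-1}$, replace $h_d=h-\Delta$ by $h$.
- **(S4)** Otherwise $h=h_{d-1}$ and $d\ge2$. Set $x=A_{d-1}-1$ and delete the last mark.

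Grains never move down, and finitely many steps make the summary ready at $h$.

**Lemma 2.** *(a) There are disjoint sets of grains $P_1,\dots,P_d$ such that every grain of $P_j$ has height at most $h_j$, with $|P_j|=A_j$ for $j<d$ and $|P_d|=x$.*

*(b) A summary can be stored in $O(\log^2M)$ bits.*

*Proof.* (a) An inserted grain joins $P_d$ if $h_d>0$. Rules (S1) and (S4) remove a grain from the relevant set. Rule (S2) moves a grain above $h_d$ only when $P_d$ is empty, and never moves one above $h_{d-1}$. Rules (S3) and (S4) apply only when $P_d$ is empty.

(b) For $1\le j<d$, part (a) gives $c_j\Delta^8\le A_j\le M$. Hence $d=O(\log M)$.

Every grain height is coarse, or equals $h_j$ or $h_j+\Delta$ for some $j$. Insertions and (S2) preserve this property. So do (S3) and (S4), because no grain is then at $h-\Delta$, and $h$ is a mark afterwards. There are thus $O(\log M)$ distinct heights. Store them with their multiplicities, together with the marks and $x$. ∎

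#### B.1.2 The potential

The following functions are defined for $y\in[-\mu,\bar h]$. First, let
$$\phi_z(y)=\max(z,y)-(\mu+y)\ln\big(\mu+\max(z,y)\big).$$
This function is linear for $y\le z$ and has second derivative at most $-1$ for $y>z$. It satisfies
$$\phi_z(-\mu)=z,\qquad \partial_z\phi_z(y)=\frac{(z-y)_+}{\mu+z},\qquad \phi_0(y)\le\mu+y-\frac{y^2}2\quad(y\ge0). \tag{9}$$

For $h\le1/2$, let
$$\beta_h(y)=\begin{cases}\frac32h^{10}-y_+^{10},&y\le h,\\[2pt] \frac12h^8(11h-10y)_+^2,&y\ge h.\end{cases}$$
For $h>1/2$, let $\beta_h(y)=10h^9(\mu+y)-y_+^{10}$ when $y\le h$, and $\beta_h(y)=\beta_h(h)$ when $y\ge h$. Finally, let
$$\rho_h(y)=\big(y_+^{10}-h^{10}+10h^9(h-y)\big)\,\mathbf 1\{y\le h\}.$$

All these functions are nonnegative and $C^1$, with derivative zero at $\bar h$. For $y<h$, we have $\rho_h''=-\beta_h''=90y_+^8$. For $y>h$, we have $\beta_h''\le100h^8$. For $y\ge0$, we have $\rho_h(y)\le9h^{10}$.

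Put $\lambda=x/A_d$, with $\lambda=0$ when $h_d=0$. The potential of a summary is the function
$$\Psi=\sum_i\phi_{z_i}+\sum_{j=0}^{d-1}c_j\beta_{h_j}+\lambda c_d\beta_{h_d}+(1-\lambda)c_{d-1}\rho_{h_d}+\gamma\sum_i(h_d^2-z_i^2)_+ .$$
The last term does not depend on $y$. We call it the *reserve*, since it pays for the rounding in (S2).

**Lemma 3.** *(a) $\Psi$ is concave and nondecreasing, and $\Psi(-\mu)\ge\sum_iz_i$. Initially $\Psi\le1$.*

*(b) For $y\ge0$, an insertion increases $\Psi(y)$ by at most $\mu+y$.*

*(c) A step at $h$ does not increase $\Psi$ on $[h,\bar h]$, and increases it by at most $1$ on $[0,h]$.*

*Proof.* (a) On $y<h_d$, the second derivative of the $\rho$ term is offset by that of $c_{d-1}\beta_{h_{d-1}}$. For $j\ge1$, the term containing $\beta_{h_j}$ has positive second derivative only where $y>h_j$, and there it is at most $|P_j|$. Each grain of $P_j$ contributes at most $-1$ at such points. Since the sets $P_j$ are disjoint, $\Psi$ is concave.

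As $\Psi'(\bar h)=0$, the function is nondecreasing. The bound at $-\mu$ follows from (9). Initially $\Psi=\beta_{\bar h}\le10\bar h^9<1$.

(b) If $h_d=0$, the claim follows from (9). Suppose that $g=h_d>0$. If a mark is appended, the reserve drops to zero, and the other terms take their values for $\lambda=1$.

If no mark is appended, then $A_d\ge2$, so $A_d\le2\cdot10^5c_dg^8$. The reserve then grows by $\gamma g^2\le c_dg^{10}/(10A_d)$. In both cases, $\Psi(y)$ increases by at most
$$\mu+y-\frac{y^2}2+\frac{c_d}{A_d}\Big[\beta_g(y)-\frac89\rho_g(y)+\frac{g^{10}}{10}\Big].$$

Since $20/e<7.4$, both definitions of $\beta_g$ give $\beta_g(y)\le g^{10}\big(7.4+10\min\{y/g,1\}\big)$.

- If $y\le g/40$, then $\rho_g(y)\ge8.75g^{10}$. The bracket is at most $(7.75-\frac89\cdot8.75)g^{10}<0$.
- If $y\ge g/40$, the bracket is at most $17.5g^{10}$. Its contribution is at most $17.5\cdot10^{-5}g^2\le g^2/3200\le y^2/2$.

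(c) Under (S1), the increase is at most $c_{d-1}\rho_{h_d}/A_d$. This vanishes for $y\ge h$ and is at most $1$ for $y\ge0$.

Under (S2), a grain moves from $z<h$ to $z'\ge h$. The reserve does not grow, and by (9) the grain's term grows by at most $1$. For $y\ge h$, that term is unchanged if $z'=h$. If $z'>h$, then $z'\le h_d$ and $z'-h\le\gamma h$, and the term grows by at most
$$\frac e2(z'-h)^2\le\gamma(z'^2-h^2).$$
The reserve falls by $\gamma(z'^2-z^2)$, which covers this.

Under (S3) and (S4), the reserve is zero before and after the step, and $x=0$ before it. Under (S3), the change is $c_{d-1}(\rho_h-\rho_{h-\Delta})$, which vanishes for $y\ge h$. Since $\partial_h\rho_h(y)=90h^8(h-y)_+$, the change is at most $90c_{d-1}h_{d-1}^8\Delta$. For $d\ge2$, this is at most $A_{d-1}/M\le1$. For $d=1$, it is at most $90/M\le1$.

Under (S4), the increase is at most $c_{d-2}\rho_h/A_{d-1}$, and we conclude as for (S1). ∎

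#### B.1.3 The prices

Fix a node and number its tokens in order of arrival. For $g\ge2$, *generation $g$* consists of the tokens in $(k^g,k^{g+1}]$. Divide it into consecutive *batches* of $k^{g-1}$ tokens, and divide each batch into $k$ grains of $k^{g-2}$ tokens. A generation has fewer than $M$ grains.

Until $C_t\ge k^3+k^2$, the node posts price $1$. We call the first step at which this inequality holds the *start*. From then on, let $Q_t\le C_t$ be the last token of the last complete batch.

If $Q_t$ lies in generation $g$, then generations $g-1$ and $g$ are *active*. The node keeps one summary for each active generation and discards older summaries. The grains of a batch are inserted as soon as the batch is complete. At the start, all complete batches of the active generations are inserted. Define
$$F=(1-\varepsilon)\sum_{g'\text{ active}}k^{g'-2}\,\Psi^{(g')},\qquad v=Q_t-\text{load}.$$

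The node also keeps a height $h$. It is set to $0$ at the start and whenever $Q_t$ changes. Before each request, the node runs the following loop.

> While $h<\bar h$ and $v<F'(h)+1$: if some active summary is not ready at $h$, apply a step at $h$ to it; otherwise increase $h$ by $\Delta$.

It then posts the price $\mu+h$. If this price is below $1$, the budget is at least $v\ge1$, as Section 3.1 requires. The algorithm is non-rejecting. The value of $v$ is determined by the clock and the budget, so only $h$ and the two summaries are stored. By Lemma 2, they take $O(\log^2(1/\varepsilon))$ bits.

Let $\mathrm{Rev}$ be the current revenue of the node, and put $\ell(y)=\mathrm{Rev}+(\mu+y)v$.

**Lemma 4.** *At the beginning of every iteration of the loop, $\mathrm{Rev}\ge F(-\mu)+8Q_t/k-1$.*

*Proof.* A *period* is a maximal interval of steps on which $Q=Q_t$ is constant. Let $g$ be the generation of $Q$, and put $w=k^{g-2}\ge1$ and $\sigma=8Q/k$. We show by induction that each period begins with
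$$\ell\ge F+\sigma\quad\text{on }[0,\bar h]. \tag{10}$$

*The first period.* All matches before the start have price $1$, so $\ell(y)\ge(\mu+y)Q$. By Lemma 3, $F(y)\le(1-\varepsilon)(\mu+y)Q+2w$ for $y\ge0$. Since $\varepsilon\mu k\ge11$ and $w\le Q/k$, inequality (10) follows.

*Within a period.* The inequality $\ell\ge F+\sigma$ persists on $[h,\bar h]$. Steps preserve it by Lemma 3(c), and increasing $h$ only shrinks the interval. A match leaves $\ell(h)$ unchanged. If $h<\bar h$, it also leaves the slope of $\ell$ at least $F'(h)$, so concavity preserves the inequality.

At the beginning of an iteration, we have $v<F'(h)+1$. For $-\mu\le y\le h$, concavity gives
$$\ell(y)\ge F(h)+\sigma-(F'(h)+1)(h-y)\ge F(y)+\sigma-1 .$$
Taking $y=-\mu$ proves the lemma for this period.

The iteration raises $F$ by at most $w$ on $[0,h]$, and matches do not lower $\ell$ there. Thus $\ell\ge F+\sigma-2w$ on $[0,\bar h]$ throughout the period.

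*The next period.* It begins with a batch of $k$ grains of some size $w'\ge w$. This adds $kw'(\mu+y)$ to $\ell(y)$. It adds at most $(1-\varepsilon)kw'(\mu+y)+w'$ to $F(y)$, where the last term allows for a new summary. Discarding a summary only lowers $F$. On $[0,\bar h]$ we therefore have
$$\ell-F\ge\sigma+11w'-3w'=8(Q+kw')/k,$$
which is (10) for the new period. ∎

#### B.1.4 The competitive ratio

Fix an optimal matching. Let $I_u$ be the set of steps, from the start on, that it matches to $u$. Let $\mu+h_{u,t}$ be the price of $u$ at step $t$.

**Lemma 5.** $\mathrm{Rev}_u\ge(1-\varepsilon)\sum_{t\in I_u}(h_{u,t}-\Delta)$.

*Proof.* Let $t^*$ be the last step with $h_{u,t^*}>0$. If there is none, the claim is trivial. Steps after $t^*$ contribute negative terms and can be ignored. Put $Q=Q_{t^*}$ and $\delta=\lfloor Q/k\rfloor$.

Between the start and $t^*$, we have $C_t-Q_t\le\delta$. Moreover, every token in $(\delta,Q]$ belongs to a generation that is active at $t^*$.

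Let $t_1<t_2<\cdots$ be the steps of $I_u$ up to $t^*$. Feasibility gives $i\le C_{t_i}$. For $i>2\delta$, token $i-\delta$ has therefore been inserted by step $t_i$, and its generation is still active at $t^*$. Its grain was raised to height at least $h_{u,t_i}-\Delta$ before $h$ reached $h_{u,t_i}$ in the period of $t_i$.

Consider the beginning of the last iteration at or before $t^*$. It lies in the period of $t^*$, and all these grains have been raised by then. Lemmas 3(a) and 4 give
$$(1-\varepsilon)\sum_i(h_{u,t_i}-\Delta)\le2\delta+F(-\mu)\le\mathrm{Rev}_u-6Q/k+1\le\mathrm{Rev}_u .\qquad\blacksquare$$

For $t\in I_u$, we have $\pi_t\le\mu+h_{u,t}$. By (2), Lemma 5 and $\Delta\le\varepsilon\mu$,
$$\mathrm{ALG}\ge\sum_u\sum_{t\in I_u}\big(1-\mu-\varepsilon h_{u,t}-\Delta\big)\ge(1-\mu-\varepsilon)\sum_u|I_u| .$$

If $b_0\ge2k^3$, the start is step $1$, and $\sum_u|I_u|=\mathrm{OPT}$. Otherwise, at most $2k^3m$ steps precede the start. The requests $1,m+1,2m+1,\dots$ can all be matched, so $\mathrm{OPT}\ge T/m$. When $T\ge2k^3m^2/\varepsilon$, it follows that $\sum_u|I_u|\ge(1-\varepsilon)\mathrm{OPT}$. Under either hypothesis, the ratio is at least $1-1/e-2\varepsilon$. ∎

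### B.2 Proof of Proposition 1

Let $K=\lceil1/\varepsilon\rceil$. Each node $u$ independently draws and stores a uniform $i_u\in\{1,\dots,K\}$. It posts $\xi_u=e^{-i_u/K}$ whenever it has budget. Ties are broken by node index.

Fix $u$ and the draws of the other nodes. Let $p_t$ be the price paid by request $t$ in the run without $u$, with $p_t=1$ if $t$ is unmatched there. By induction on time, every other node has at least as much budget in the run with $u$. Hence $\pi_t\le p_t$. The nodes with priority over $u$ behave identically in the two runs. Every request $t$ adjacent to $u$ with $p_t>\xi_u$ is therefore offered to $u$.

A node that accepts every offer it can serves at least as many as any feasible subset of those offers. Indeed, if its last refusal occurs at step $t$, it has served $C_t$ requests by then, and it serves all later offers.

Let $I_u$ be the set of requests that the optimum gives to $u$. The load of $u$ is then at least $\#\{t\in I_u:p_t>\xi_u\}$. For $p_t=e^{-j/K}$,
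$$\mathbb E\big[\xi_u\mathbf 1\{\xi_u<p_t\}\big]=\frac1K\sum_{i=j+1}^Ke^{-i/K}\ge p_t-\frac1e-\frac1K .$$
Consequently,
$$\mathbb E\Big[\mathrm{Rev}_u+\sum_{t\in I_u}(1-\pi_t)\Big]\ge\Big(1-\frac1e-\frac1K\Big)|I_u| .$$
Summing over $u$ and applying (2) completes the proof. ∎
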